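# How Many Networks Does a Double Mixture Cascade Contain? A Jump at Degree √N for Random Layers of Equal Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

In the double mixture model of Yuan, Huang and Adeel, each of $N$ nodes chooses one of two diffusion layers afresh in every cascade. This produces $2^N$ networks, whereas earlier mixture models assign each whole cascade to one of a few networks. We ask how many networks a mixture of the earlier kind needs in order to reproduce the double mixture to a fixed accuracy in total variation. We study exponential transmission times and random layers with independent edges, equal expected rates and degree $d\ge C\log N$. Examples are two Erdős–Rényi layers, and an Erdős–Rényi layer paired with a constant rank-one layer. If $d\gg\sqrt N$, one network suffices. If $d\ll\sqrt N$, at least $\exp(cN/d)$ networks are needed and $\exp\{O(N\log d/d)\}$ suffice. The required number therefore jumps from one to more than $e^{\sqrt N}$. The lower bound allows the competing networks to have arbitrary edges and an arbitrary locally integrable hazard function on every edge. Any smaller mixture can be told apart from the double mixture using a single cascade.

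## 1 Introduction

A cascade records the times at which an idea, a product or an infection reaches the members of a population. Continuous-time diffusion models explain these times by a network whose edges carry independent random delays (Gomez-Rodriguez et al. 2011, 2013). One network is often too rigid, and two extensions are common. The first gives every edge a flexible hazard function (Du et al. 2012). The second lets the network depend on the cascade, through a cluster label (Wang et al. 2014; Hoffmann et al. 2020) or through topics (Yu et al. 2020).

Yuan, Huang and Adeel (2025) move the label from the cascade to the node. In their double mixture model, every node independently selects the layer through which it receives the current cascade. Their case for the model rests on a count: two layers generate up to $2^N$ diffusion patterns, far more than a clustering method can hold. However, this counts matrices, and we observe only activation times. A node with many active parents receives nearly the same total rate from two quite different layers of equal strength. It is therefore unclear how many of the $2^N$ patterns are needed to describe the data.

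To our knowledge this question has not been studied. Hoffmann et al. (2020) learn a two-graph mixture with one label per cascade. St-Onge et al. (2024) and Tang et al. (2026) show that heterogeneous simple contagions can resemble a nonlinear contagion. None of these works bounds the size of an approximating mixture. In information theory, soft covering gives an upper bound by sampling from a given mixture (Wyner 1975; Han and Verdú 1993; Cuff 2013; see also Austin 2018). Ma et al. (2024) obtain matching upper and lower bounds for univariate Gaussian mixtures. A lower bound in our setting must handle dependent activation times, and components that need not be built from the true layers.

In this paper we determine the number of networks, up to a factor $\log d$ in its logarithm. We assume exponential transmission and random layers of equal expected strength and degree $d\ge C\log N$. For $d\gg\sqrt N$, the average of the two layers reproduces the law of the entire cascade. For $d\ll\sqrt N$, no mixture of fewer than $\exp(cN/d)$ networks comes close, even with a different hazard function on each edge. Thus flexible hazards and a moderate number of clusters do not help: on either side of the threshold, they are unnecessary or insufficient. The lower bound rests on a four-point identity that every additive hazard satisfies.

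## 2 Directed graph models for cascade data

A cascade on nodes $1,\dots,N$ starts at time $0$ from one source, drawn from an arbitrary fixed distribution. Unless stated otherwise, it is observed for all time. Let $t_j$ be the activation time of node $j$, and put
$$x_j(t)=1\{t_j\le t\},\quad Y_j(t)=1\{t_j\ge t\},\quad u(t)=\int_0^t x(s)\,ds,\quad n(t)=\sum_jx_j(t),\quad f(t)=\frac{n(t)}N .$$
Rates are evaluated at left limits. For a matrix $M$, the entry $M_{ji}$ refers to the edge from $j$ to $i$, and $M_i$ is the $i$th column. Diagonal entries of networks are zero. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $J$ is the all-ones matrix.

In an **additive model**, an inactive node $i$ is activated at rate
$$\mu_i(t)=\sum_{j:\,t_j<t}H_{ji}(t-t_j),\tag{1}$$
where the $H_{ji}\ge0$ are arbitrary locally integrable functions. This covers the exponential, Rayleigh, power-law and kernel models. The exponential model on a network $\mathcal E$ has $H_{ji}\equiv\mathcal E_{ji}$. We write $P_{\mathcal E}$ for its law.

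The **double mixture** has layers $\Theta,\Psi$ and independent labels $Z_i\sim\mathrm{Bern}(\pi_i)$. Let $\mathcal E^z$ have columns $z_i\Theta_i+(1-z_i)\Psi_i$. The law of a cascade is $P=\mathbb E_ZP_{\mathcal E^Z}$. Define
$$D=\Theta-\Psi,\qquad W_i=\pi_i\Theta_i+(1-\pi_i)\Psi_i,\qquad \chi_p(y)=p-\frac{pe^{-y}}{1-p+pe^{-y}} .$$
The likelihood factorizes over nodes. Given the observed past, an inactive node therefore has $Z_i=1$ with probability $p_i(t)=\pi_i-\chi_{\pi_i}(D_i\cdot u(t))$. Its activation rate under $P$ is
$$\lambda_i=p_i\,\Theta_i\cdot x+(1-p_i)\Psi_i\cdot x=W_i\cdot x-\chi_{\pi_i}(D_i\cdot u)\,D_i\cdot x .\tag{2}$$
This is the selection effect familiar from frailty models (Vaupel et al. 1979). We will use
$$|\chi_p(y)|\le\min(1,|y|/4),\qquad |\chi_p(y)-p(1-p)y|\le y^2/8 .\tag{3}$$

Consider two models with the same initial state and rates $\lambda$ and $\mu$. The likelihood ratio of the first to the second, and their Kullback–Leibler divergence, are
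$$\prod_{i\text{ activated}}\frac{\lambda_i(t_i)}{\mu_i(t_i)}\,\exp\Big\{-\sum_i\int Y_i(\lambda_i-\mu_i)\,dt\Big\},\qquad \mathbb E_\lambda\sum_i\int Y_i\Big(\lambda_i\log\frac{\lambda_i}{\mu_i}-\lambda_i+\mu_i\Big)dt\tag{4}$$
(Andersen et al. 1993, Chapter II).

## 3 Method

### 3.1 The number of networks

For $\varepsilon\in(0,1)$, let $m_\varepsilon$ be the least $m$ for which some mixture $Q=\sum_{k=1}^mw_kQ_k$ of additive models satisfies $\mathrm{TV}(P,Q)\le\varepsilon$. Each $Q_k$ may have its own hazards and its own source distribution, and all of these may depend on $\Theta,\Psi,\pi$. Let $m^{\exp}_\varepsilon$ be the same quantity with exponential components only. Then
$$1\le m_\varepsilon\le m_\varepsilon^{\exp}\le2^N .$$

### 3.2 Two approximations

The first approximation is the single network $W$. The second is the equal mixture of the networks $\mathcal E^{z}$ for $m$ randomly sampled label vectors $z$.

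A heuristic calculation shows why these work on different scales. With $d$ parents, a label changes a node's rate by a relative amount of order $d^{-1/2}$. A cascade then carries about $N/d$ units of information about its labels, and this governs the second approximation. Averaging over the label cancels the first-order change and leaves the product in (2), of relative size $1/d$. The divergence between $P_W$ and $P$ is thus only about $N/d^2$.

### 3.3 A test based on one cascade

To exclude every small mixture, we test for the product in (2). We split the inactive nodes into a target group and two parent groups. In one time window we measure how each parent group fluctuates in the direction $D_i$. In the next window we correlate the product of the two fluctuations with the activation of target $i$.

An additive rate has no interaction between the parent groups. We show that an additive model can imitate the correlation only by departing from $P$ by order $N/d$ in cumulative Hellinger distance. A likelihood ratio test then rejects it with exponentially small error. Appendix D gives the details.

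## 4 Theory

Fix $L\ge2$. The letters $c,C,C_0$ denote positive constants that depend only on $L$ unless stated otherwise. The values of $c$ and $C$ may change from line to line.

**Assumption 1.** The pairs $(\Theta_{ji},\Psi_{ji})$, $j\ne i$, are independent and take values in $[0,L/d]^2$. They satisfy
$$\mathbb E\Theta_{ji}=\mathbb E\Psi_{ji}=\frac1N,\qquad \mathbb E(\Theta_{ji}-\Psi_{ji})^2\ge\frac1{LNd}.$$
The probabilities $\pi_i$ are deterministic and lie in $[1/L,1-1/L]$.

The common mean only fixes the unit of time. The substantive restriction is that the layers have equal expected strength. For $d\le N/2$, Assumption 1 covers the following cases:

- two independent directed Erdős–Rényi graphs with edge probability $d/N$ and rate $1/d$;
- one such graph paired with the constant layer $J/N$, which is a sparse layer plus a rank-one layer (the diagonal plays no role);
- one such graph whose edges carry two independent rates, drawn from a fixed bounded nondegenerate law and rescaled to have mean $1/d$.

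**Assumption 2.** $C_0\log N\le d\le N$ and $N\ge2$, where $C_0$ is sufficiently large.

The layers are drawn once and then held fixed, so $P$ and $m_\varepsilon$ are functions of the realized layers.

**Theorem 4.1.** *Under Assumptions 1 and 2,*
$$\mathbb E\,\mathrm{KL}(P_W\,\|\,P)\le CN/d^2,$$
*where the expectation is over the layers.*

By Pinsker's inequality, $\mathbb E\,\mathrm{TV}(P^{\otimes k},P_W^{\otimes k})\le C\sqrt{kN}/d$. Hence $o(d^2/N)$ cascades cannot distinguish the double mixture from a single network, even if both layers are known.

**Theorem 4.2.** *Under Assumptions 1 and 2, with probability at least $1-N^{-2}$ over the layers,*
$$\log m_\varepsilon^{\exp}\le\frac{CN\log d}{\varepsilon d}\qquad\text{for all }\varepsilon\in(0,1).$$

**Theorem 4.3.** *Under Assumptions 1 and 2, the following holds with probability at least $1-N^{-2}$ over the layers. Every mixture $Q$ of at most $\exp(cN/d)$ additive models satisfies*
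$$\mathrm{TV}(P,Q)\ge1-C\Big(\frac1d+\frac{d^2}N\Big).$$

*Remark 1.* By Theorem 4.1, the network $W$ is within divergence of order $N/d^2$ of $P$. The exponent in Theorem 4.3 is larger by a factor $d$. This difference produces the jump in Corollary 4.4.

*Remark 2.* Theorems 4.2 and 4.3 use the randomness of the layers only through the deterministic conditions (G1)–(G3) of Lemma A.1. They hold for all layers with entries in $[0,L/d]$ that meet those conditions.

**Corollary 4.4.** *Suppose Assumptions 1 and 2 hold. Fix $\varepsilon\in(0,1)$ and let $N\to\infty$. With probability tending to one:*

1. *if $d/\sqrt N\to\infty$, then $m_\varepsilon=m_\varepsilon^{\exp}=1$;*
2. *if $d/\sqrt N\to0$, then $\;cN/d\le\log m_\varepsilon\le\log m_\varepsilon^{\exp}\le CN\log d/(\varepsilon d)$.*

*In particular, for $d=N^\beta$ we have $\log m_\varepsilon=N^{1-\beta+o(1)}$ when $0<\beta<1/2$, and $\log m_\varepsilon=0$ when $1/2<\beta\le1$.*

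The factor $\log d$ in our upper bound comes from the beginning and the end of the cascade. It disappears when the cascade has many seeds and the observation window has fixed length.

**Corollary 4.5.** *There is a constant $\alpha>0$, depending only on $L$, with the following property. Suppose all cascades start from $\lceil\alpha N\rceil$ nodes and are observed on a fixed window $[0,T]$. Under Assumption 1, if $\log N\ll d\ll\sqrt N$ and $\varepsilon$ is fixed, then with probability tending to one $\log m_\varepsilon$ and $\log m_\varepsilon^{\exp}$ are both of order $N/d$. The constants depend on $L,T,\varepsilon$.*

## 5 Conclusion

For random layers of equal strength with exponential transmission, the $2^N$ patterns of the double mixture reduce to $\exp\{\tilde\Theta(N/d)\}$ networks when $C_0\log N\le d\ll\sqrt N$. They reduce to one network when $d\gg\sqrt N$. In the first regime, no cascade-level mixture of polynomial size reproduces node-level labels. In the second, the labels leave no trace in any bounded number of cascades.

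We have not closed the factor $\log d$ for single-source cascades. Bounded degrees, layers of unequal strength, and double mixtures with non-exponential transmission are not covered.

## Appendix A. Preliminary lemmas

Assumption 2 allows us to take $d$ and $N$ larger than any given constant. We use throughout that $|D_{ji}|\le LW_{ji}$, and we set $0/0=0$.

**Lemma A.1.** *There is an event $\mathcal G$ of probability at least $1-N^{-2}$ on which:*

- **(G1)** $\|\Theta-J/N\|+\|\Psi-J/N\|\le C/\sqrt d$;
- **(G2)** *all row and column sums of $\Theta,\Psi,W$ lie in $[7/8,2]$;*
- **(G3)** $\|D_i\|^2\ge c/d$ *for all $i$.*

*Proof.* Chernoff's inequality shows that each condition in (G2) and (G3) fails with probability at most $2e^{-cd}$. A union bound covers them all.

For (G1) we use Bandeira and van Handel (2016, Section 3.4), applied to the symmetric dilation. Let $X$ be an $N\times N$ matrix with independent centred entries bounded by $\sigma_*$. If the variances in each row and each column sum to at most $\sigma^2$, then
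$$\Pr(\|X\|>C\sigma+s)\le2Ne^{-cs^2/\sigma_*^2}.$$
Take $\sigma^2=L/d$, $\sigma_*=L/d$ and $s=1/\sqrt d$. The zero diagonal adds at most $1/N$ to each norm. ∎

Call $M$ a *column mixture* if every $M_i$ is a convex combination of $\Theta_i$ and $\Psi_i$. On $\mathcal G$,
$$\|D\|\le C/\sqrt d,\qquad \|M-J/N\|\le C/\sqrt d\quad\text{for every column mixture }M.\tag{5}$$
Call a label vector $z$ *typical* if all row sums of $\mathcal E^z$ are at least $3/4$. Since $\sum_iD_{ji}^2\le C/d$, Hoeffding's inequality shows that on $\mathcal G$ the vector $Z$ is typical with probability at least $1-N^{-2}$.

**Lemma A.2.** *(a) On $\mathcal G$, let $M=W$, or let $M=\mathcal E^z$ with $z$ typical. In any state with $n$ active nodes, the total activation rate under $P_M$ is at least $\min(n,N-n)/8$.*

*(b) Suppose an exponential cascade has total rate at least $n/9$ whenever $n\le N/2$. Let $\tau$ be the time at which it reaches a given size not exceeding $\lceil N/2\rceil$. Then $\mathbb E\sum_j(\tau-t_j)_+^r\le CN$ for $r=2,3$.*

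*Proof.* (a) For $n\le N/2$, the rate is
$$x^\top M\mathbf 1-x^\top Mx\ge\tfrac34n-\tfrac{n^2}N-\tfrac{Cn}{\sqrt d}\ge\tfrac n8 .$$
For $n>N/2$, apply the same bound to $M^\top$ and $\mathbf 1-x$.

(b) The holding time at size $n$ has $L^r$ norm at most $C/n$. By Minkowski's inequality, the time from the $k$th activation to $\tau$ has $L^r$ norm at most $C\log(eN/k)$. Finally, $\sum_{k\le N}\log^r(eN/k)\le CN$. ∎

We also need a deterministic inequality. For $f=n/N>0$,
$$\frac{(D_i\cdot x)^2}{W_i\cdot x}\le\min\Big\{L^2\,W_i\cdot x,\ \frac{2L^2}f\big[(D_i\cdot x)^2+(W_i\cdot x-f)^2\big]\Big\}.\tag{6}$$
The first bound follows from $|D_{ji}|\le LW_{ji}$. The second is immediate if $W_i\cdot x\ge f/2$, and otherwise it follows from the first.

**Lemma A.3.** *Let $\zeta_1,\dots,\zeta_N$ be independent vectors in $[0,1]^r$, with $r\le5$. Let $A^1,\dots,A^r$ be matrices of norm at most $C$, and put $y_i=(\sum_jA^l_{ji}\zeta_j^l)_{l\le r}$. Suppose $G_i$ has a $k_i$-Lipschitz gradient, and that always*
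$$\sum_i\big(\|\nabla G_i(y_i)\|^2+k_i^2\big)\le v .$$
*Then $F=\sum_iG_i(y_i)$ satisfies $\mathbb Ee^{\theta(F-\mathbb EF)}\le e^{C\theta^2v}$ for all real $\theta$.*

*Proof.* Changing $\zeta_j$ changes $F$ by at most
$$\sum_l\Big|\sum_iA^l_{ji}\,\partial_lG_i(y_i)\Big|+\sum_l\sum_ik_i(A^l_{ji})^2 .$$
The matrix with entries $(A^l_{ji})^2$ has bounded row and column sums, and hence bounded norm. The squares of these changes therefore sum over $j$ to at most $Cv$.

Theorem 6.7 of Boucheron et al. (2013) states that if $\sum_j(F-\inf_{\zeta_j}F)^2\le v'$ always, then $\Pr(F-\mathbb EF>s)\le e^{-s^2/(2v')}$. Apply it to $F$ and to $-F$, and integrate the tail bounds. ∎

## Appendix B. Proof of Theorem 4.1

By (4), the divergence is $\sum_iK_i$, where
$$K_i=\mathbb E_{P_W}\int Y_i\,(W_i\cdot x)(r_i-1-\log r_i)\,dt,\qquad r_i=\frac{\lambda_i}{W_i\cdot x}.$$
It suffices to show $\mathbb EK_i\le C/d^2$.

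**Removing node $i$.** We have $r-1-\log r\le C(r-1)^2\{1+\log_+(1/r)\}$ for all $r>0$. Also,
$$r_i\ge\min(p_i,1-p_i)\ge c\,e^{-|D_i\cdot u|}\ge c\,e^{-LW_i\cdot u}.$$
Cascades with source $i$ contribute nothing. For the others, let $\mathbb E^{(i)}$ refer to the cascade on $W$ in which $i$ cannot be activated. Given this cascade, $i$ survives to time $t$ with probability $e^{-W_i\cdot u(t)}$. Therefore
$$K_i\le C\,\mathbb E^{(i)}\int_0^\infty e^{-W_i\cdot u/2}\,\chi_{\pi_i}(D_i\cdot u)^2\,\frac{(D_i\cdot x)^2}{W_i\cdot x}\,dt .\tag{7}$$
By (3) and (6), the integral in (7) is always at most $2L^2$. The modified cascade is independent of the $i$th columns of the layers.

**Averaging over column $i$.** Fix $x\neq0$ and $u$, both vanishing at $i$. We claim that
$$\mathbb E\,\frac{(D_i\cdot u)^2(D_i\cdot x)^2}{W_i\cdot x}\le\frac{C\|u\|^2}{Nd^2}.\tag{8}$$
Put $w_j=W_{ji}-1/N$. The pairs $(w_j,D_{ji})$ are independent and centred. Their entries are bounded by $L/d$ and have variance at most $C/(Nd)$. For $a=w$ or $a=D_i$, expanding the product gives
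$$\mathbb E(a\cdot x)^2(D_i\cdot u)^2\le3\,\mathbb E(a\cdot x)^2\,\mathbb E(D_i\cdot u)^2+\sum_ju_j^2\,\mathbb Ea_j^2D_{ji}^2\le C\Big(f+\frac1d\Big)\frac{\|u\|^2}{Nd^2}.$$
If $f\ge1/d$, the second bound in (6) now gives (8). If $f<1/d$, use the first bound in (6) and
$$\mathbb E(W_i\cdot x)(D_i\cdot u)^2=f\,\mathbb E(D_i\cdot u)^2+\sum_jx_ju_j^2\,\mathbb Ew_jD_{ji}^2\le\frac{C\|u\|^2}{Nd^2}.$$

**Integrating over time.** Let $\mathcal G_i$ be the event that the modified cascade has total rate at least $n/9$ in every state with $n\le N/2$. This event does not involve column $i$. It contains $\mathcal G$, by Lemma A.2(a) and $W_i\cdot x\le nL/d$.

On $\mathcal G_i$, let $\tau$ be the time at which the modified cascade reaches size $\lceil N/2\rceil$. By independence and Chernoff's inequality, $W_i\cdot x(\tau)\ge1/4$ except with probability $e^{-cd}$. When this holds, $e^{-W_i\cdot u(t)/2}\le e^{-(t-\tau)_+/8}$.

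On the two exceptional events, bound the integral in (7) by $2L^2$. With (3) and (8), this gives
$$\mathbb EK_i\le\frac C{Nd^2}\,\mathbb E\Big[1_{\mathcal G_i}\int_0^\infty e^{-(t-\tau)_+/8}\|u(t)\|^2dt\Big]+C(N^{-2}+e^{-cd}).$$
The integral over $[0,\tau]$ equals $\sum_j(\tau-t_j)_+^3/3$. For $t>\tau$,
$$\|u(t)\|^2\le2\sum_j(\tau-t_j)_+^2+2N(t-\tau)^2.$$
By Lemma A.2(b), the expectation is at most $CN$. Hence $\mathbb EK_i\le C/d^2$. ∎

## Appendix C. Proof of Theorem 4.2

Work on $\mathcal G$. For a state $x$ with $n$ active nodes, (5), (6) and (G2) give
$$\sum_{i\text{ inactive}}\frac{(D_i\cdot x)^2}{W_i\cdot x}\le C\min\Big(\frac Nd,\ n,\ N-n\Big).\tag{9}$$
Let $z$ be typical. We use (4), the bound $r\log r-r+1\le(r-1)^2$, and $|\mathcal E^z_i\cdot x-W_i\cdot x|\le|D_i\cdot x|$. Lemma A.2(a) bounds the expected holding times, so
$$\mathrm{KL}(P_{\mathcal E^z}\|P_W)\le C\sum_{n=1}^{N-1}\frac{\min(N/d,\,n,\,N-n)}{\min(n,N-n)}\le\frac{CN\log d}d=:B .$$

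The rest is the standard soft covering argument (Han and Verdú 1993; Cuff 2013). Let $P'$ be the double mixture conditioned on typical labels, so that $\mathrm{TV}(P,P')\le N^{-2}$. Put $\ell_z=dP_{\mathcal E^z}/dP'$. Under the conditioned joint law of labels and cascade,
$$\mathbb E\log\ell_Z\le\mathbb E\,\mathrm{KL}(P_{\mathcal E^Z}\|P_W)\le B,\qquad \mathbb E(\log\ell_Z)_-\le1.$$
Hence $\Pr(\ell_Z>e^s)\le(B+1)/s$.

Draw $m$ independent label vectors from the conditioned law, and let $Q$ be the equal mixture of the corresponding networks. Split each $\ell_z$ according to whether it exceeds $e^s$. Bound the large part by its mean and the small part by its variance. This gives
$$\mathbb E\,\mathrm{TV}(P',Q)\le\frac{B+1}s+\frac12\sqrt{e^s/m}.$$
Take $s=3(B+1)/\varepsilon$ and $m=\lceil9e^s/\varepsilon^2\rceil$. This proves the theorem for $\varepsilon\ge2N^{-2}$. For smaller $\varepsilon$, the bound $m_\varepsilon^{\exp}\le2^N$ suffices. ∎

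## Appendix D. Proof of Theorem 4.3

Fix layers in $\mathcal G$, and write $\tilde D=\sqrt d\,D$. We choose constants in the order $\alpha,\eta,\kappa,\delta,M,C_0$. Each depends only on $L$ and on the earlier choices.

### D.1 The history and the three groups

Let $\alpha\le1/100$ be small, and let $\tau$ be the time at which $n$ reaches $\lceil\alpha N\rceil$. Call the history up to $\tau$ *good* if $\tau<\infty$ and $\|u(\tau)\|^2\le c_1dN$. By (5), we can choose $c_1$ so that a good history has $|D_i\cdot u(\tau)|\le1$ for all but $N/100$ nodes. Lemma A.2 and Markov's inequality give
$$P(\text{history not good})\le C/d .\tag{10}$$

Condition on a good history, and let $U$ be the set of inactive nodes. Put $p_i=p_i(\tau)$ and $V_i=p_i\Theta_i+(1-p_i)\Psi_i$. Reset the clock so that $\tau=0$, and restart $u$ from zero. For $i\in U$, (2) becomes
$$\lambda_i=V_i\cdot x-\chi_{p_i}(D_i\cdot u)\,D_i\cdot x,\qquad 0\le\lambda_i\le2 .\tag{11}$$

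There is a partition $U=B_0\cup B_1\cup B_2$ and a set $I\subset B_0$ with $|I|\ge N/10$ such that every $i\in I$ satisfies:

- **(I1)** $c\le p_i\le1-c$;
- **(I2)** $\sum_{j\in B_\nu}\tilde D_{ji}^2\ge c$ for $\nu=1,2$;
- **(I3)** $|\tilde D_i\cdot x(0)|+|\tilde D_i\cdot\mathbf 1_U|\le C$.

To see this, note that (I1) fails for at most $N/100$ nodes, by goodness. By (5) and Markov's inequality, the same is true of (I3) when $C$ is large.

By (G2), $\sum_iW_i\cdot x(0)\le4\alpha N$. So all but $N/100$ nodes satisfy
$$\sum_{j\notin U}\tilde D_{ji}^2\le L^2\,W_i\cdot x(0)\le400L^2\alpha .$$
For small $\alpha$, (G3) then gives $\sum_{j\in U}\tilde D_{ji}^2\ge c$. At least $0.9N$ nodes of $U$ meet all three conditions.

Now partition $U$ uniformly at random. Each such node falls in $B_0$ with probability $1/3$. Independently, it satisfies (I2) with probability at least $1/2$, by Chebyshev's inequality and $\tilde D_{ji}^2\le L^2/d$. Thus a suitable partition exists. We fix one as a function of the history.

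### D.2 A product reference law

Let $q$ solve $q'=q(1-q)$ with $q(0)=f(0)$, so that $\alpha\le q\le1$. Let $R$ be the law under which the nodes of $U$ are activated independently at rate $q(t)$. Then $\mathbb E_Rf(t)=q(t)$. From now on, all laws are conditional on the history and restricted to $[0,2\eta]$.

**Lemma D.1.** *For sufficiently small $\eta\le1/2$, there is a constant $A$ such that $P(\mathcal B)^2\le e^{AN/d}R(\mathcal B)$ for every event $\mathcal B$.*

*Proof.* Put $\Lambda=dP/dR$ and $r_i=\lambda_i/q\le2/\alpha$. By (4), $\Lambda^4$ is the density of the model with rates $qr_i^4$, multiplied by
$$\exp\sum_{i\in U}\int Y_i\,q\,(r_i^4-4r_i+3)\,dt.$$
We have $r^4-4r+3=(r-1)^2(r^2+2r+3)$. The Cauchy–Schwarz inequality therefore gives
$$(\mathbb E_R\Lambda^2)^2\le\mathbb E_R\exp\Big\{C\int_0^{2\eta}\sum_{i\in U}(\lambda_i-q)^2dt\Big\},$$
where $C$ does not depend on $\eta$.

At each time, the rates $\lambda_i$ come from a column mixture. By (5),
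$$\sum_{i\in U}(\lambda_i-q)^2\le CN/d+2N(f-q)^2.$$
Hoeffding's inequality gives $\mathbb E_Re^{N(f(t)-q(t))^2}\le3$. For small $\eta$, Jensen's inequality in $t$ now yields $\mathbb E_R\Lambda^2\le e^{AN/d}$. Another application of Cauchy–Schwarz proves the lemma. ∎

### D.3 The statistic and its signal

For $j\in U$, put $b_j=x_j(\eta)$. Under $R$, these are i.i.d. Bernoulli variables whose mean $\bar b$ lies in $[c,1-c]$. For $i\in I$ and $\nu=1,2$, define
$$\xi_i^\nu=\sum_{j\in B_\nu}\tilde D_{ji}(b_j-\bar b),\qquad \phi_i^\nu=\tfrac12\big(\tanh\xi_i^\nu-\mathbb E_R\tanh\xi_i^\nu\big),\qquad h_i=\phi_i^1\phi_i^2 .$$
By (I2) and (5), $\mathbb E_R(\xi_i^\nu)^2\ge c$ and $\mathbb E_R(\xi_i^\nu)^4\le C$. The Paley–Zygmund inequality then gives
$$\mathbb E_R\,\phi_i^\nu\xi_i^\nu\ge c.\tag{12}$$

The statistic is
$$S=\sum_{i\in I}h_i\Big\{\int_\eta^{2\eta}Y_i\,V_i\cdot x\,dt-x_i(2\eta)+x_i(\eta)\Big\}.$$
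Each $h_i$ is known at time $\eta$, and $|h_i|\le1$. Under any model with rates $\mu_i$, therefore,
$$S=\sum_{i\in I}h_i\int_\eta^{2\eta}Y_i\,(V_i\cdot x-\mu_i)\,dt+\text{a martingale increment of variance at most }N.\tag{13}$$
Let $S_0$ be the first term of (13) for $\mu=\lambda$, and put
$$\Gamma=\sum_{i\in I}\int_\eta^{2\eta}(\lambda_i-V_i\cdot x)^2dt.$$

**Lemma D.2.** *There is $\kappa>0$ with the following property. For each $\delta>0$ there is $c_\delta>0$ such that, for all sufficiently large $d$,*
$$R\Big(S_0<\frac{\kappa N}d\ \text{ or }\ \Gamma>\frac{\delta N}{2d}\Big)\le2e^{-c_\delta N}.$$

*Proof.* All expectations are under $R$. Fix $t\in[\eta,2\eta]$ and $i\in I$. Put $a_i=\tilde D_i\cdot x(t)$, $s_i=\tilde D_i\cdot u(t)$ and $y_i=(a_i,s_i)$. By (I3), independence and $\|\tilde D_i\|\le C$, we have $\mathbb E\|y_i\|^4\le C$.

*The mean.* Let $a_i^\nu$ and $s_i^\nu$ be the contributions of $B_\nu$ to $a_i$ and $s_i$. The variable $Y_i$ is independent of $(h_i,y_i)$, because $D_{ii}=0$. Each $\phi_i^\nu$ is centred, so only terms involving both parent groups survive:
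$$\mathbb E[h_iY_ia_is_i]=\mathbb EY_i\,\big\{\mathbb E[\phi_i^1a_i^1]\,\mathbb E[\phi_i^2s_i^2]+\mathbb E[\phi_i^1s_i^1]\,\mathbb E[\phi_i^2a_i^2]\big\}.$$
Here superscripts are group indices.

The conditional means $\mathbb E[x_j(t)\mid b_j]$ and $\mathbb E[u_j(t)\mid b_j]$ are affine in $b_j$, with slopes that do not depend on $j$. The first slope is $e^{-\int_\eta^tq}\ge c$. The second is at least $\mathbb E[u_j(\eta)\mid b_j=1]\ge c$. Each expectation inside the braces is one of these slopes times $\mathbb E\phi_i^\nu\xi_i^\nu$. By (12),
$$\mathbb E[h_iY_ia_is_i]\ge c.\tag{14}$$

*Truncation.* Let $\omega:\mathbb R^2\to[0,1]$ be smooth, equal to $1$ on the unit disc and equal to $0$ outside the disc of radius $2$. For $M\ge1$, define
$$G_i=p_i(1-p_i)\,h_iY_i\,a_is_i\,\omega(y_i/M),\qquad e_i=(\|y_i\|-M/2)_+^2 .$$
Then $\mathbb Ee_i\le C/M^2$, and $\|y_i\|^2\le4e_i$ whenever $\|y_i\|>M$. By (14) and (I1), $\mathbb EG_i\ge c-C/M^2$. Consider separately the cases $\|y_i\|\le M$ and $\|y_i\|>M$. Then (3) and (11) give
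$$\big|d\,h_iY_i(V_i\cdot x-\lambda_i)-G_i\big|\le\frac{M^3}{\sqrt d}+e_i,\qquad d(\lambda_i-V_i\cdot x)^2\le\frac{M^4}d+4e_i .\tag{15}$$

*Concentration.* Almost surely, $G_i$ is a function of the five linear statistics $\xi_i^1,\xi_i^2,a_i,s_i,x_i(t)$. This function can be chosen with first and second derivatives bounded by a constant $C_M$. The matrices involved are $\tilde D$ and the identity, so Lemma A.3 applies to $\sum_iG_i$ with $v=C_MN$.

Lemma A.3 also applies to $\sum_ie_i$, with $v=CN$. Indeed, $e_i$ is a squared distance to a disc, so its gradient is $2$-Lipschitz and has norm at most $2\|y_i\|$. Moreover, $\sum_i\|y_i\|^2\le CN$ always, by (5).

By Jensen's inequality, both exponential moment bounds pass to the integrals over $t$. Thus, with probability at least $1-2e^{-c_MN}$, both integrals deviate from their means in the unfavourable direction by at most $N/M$. On this event, (15) gives
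$$dS_0\ge N\Big(c_2-\frac CM-\frac{M^3}{\sqrt d}\Big),\qquad d\,\Gamma\le CN\Big(\frac1M+\frac{M^4}d\Big),$$
where $c_2>0$ and $C$ do not depend on $M$. Put $\kappa=c_2/2$. Choose $M$ large in terms of $\delta$, and then $d$ large. ∎

### D.4 Additive models cannot imitate the signal cheaply

Fix an additive model with rates $\mu_i$. For $i\in I$, put
$$g_i=\int_\eta^{2\eta}Y_i\,(V_i\cdot x-\mu_i)\,dt.$$
Let $\rho$ be the Huber function: $\rho(z)=z^2/2$ for $|z|\le1$, and $\rho(z)=|z|-1/2$ otherwise. Define the event
$$\mathcal A=\Big\{\sum_{i\in I}h_ig_i\ge\frac{\kappa N}{2d},\quad\sum_{i\in I}\rho(g_i)\le\frac{\delta N}d\Big\}.$$

**Lemma D.3.** *If $\delta\le\kappa/24$, then $R(\mathcal A)\le2\exp\{-c\kappa^2N/(\delta d)\}$. The constant $c$ depends neither on $\delta$ nor on the additive model.*

*Proof.* Condition on the activation times in $B_0$, which fixes $Y_i$ for $i\in I$. Let $X_1$ and $X_2$ be the activation times in $B_1$ and $B_2$, and let $X_1',X_2'$ be independent copies. By (1), the vector $g$ is the sum of a function of $X_1$ and a function of $X_2$. Hence
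$$g(X_1,X_2)=g(X_1,X_2')+g(X_1',X_2)-g(X_1',X_2').\tag{16}$$

Let $\mathcal R$ be the event that all four pairs in (16) lie in $\mathcal A$. We apply Cauchy–Schwarz twice, as in the count of four-cycles that goes back to Kővári et al. (1954):
$$\Pr(\mathcal R)=\mathbb E_{X_1,X_1'}\big[\mathbb E_{X_2}1_{\mathcal A}(X_1,X_2)1_{\mathcal A}(X_1',X_2)\big]^2\ge\Pr(\mathcal A)^4 .$$

On $\mathcal R$, at least one of the three vectors $g'$ on the right of (16) satisfies
$$\Big|\sum_ih_i(X_1,X_2)\,g_i'\Big|\ge\frac{\kappa N}{6d},\qquad\sum_i\rho(g'_i)\le\frac{\delta N}d .\tag{17}$$
Each of these three vectors omits $X_1$ or $X_2$. Suppose $g'$ omits $X_2$; the other case is symmetric. Condition on $X_1,X_1',X_2'$. This fixes $g'$, and we may assume that the second inequality in (17) holds.

The first sum in (17) is then $\sum_i\gamma_i\phi_i^2(X_2)$, with fixed coefficients $|\gamma_i|\le|g_i'|$. The terms with $|g_i'|>1$ contribute at most $2\delta N/d\le\kappa N/(12d)$. The remaining terms are centred, and their coefficients satisfy $\sum\gamma_i^2\le2\delta N/d$. By Lemma A.3, (17) has probability at most $2\exp\{-c\kappa^2N/(\delta d)\}$.

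Sum over the three choices of $g'$, take fourth roots, and average over the times in $B_0$. ∎

Now fix $\delta\le\kappa/24$ so small that the exponent in Lemma D.3 is at least $(A+4)N/d$. Then take $C_0$ so large that Lemma D.2 applies and $c_\delta\ge(A+4)/d$. Lemma D.1 gives
$$P(\mathcal A)\le2e^{-2N/d},\qquad P\Big(S_0<\frac{\kappa N}d\text{ or }\Gamma>\frac{\delta N}{2d}\Big)\le2e^{-2N/d}.\tag{18}$$

### D.5 The test

Let $Q=\sum_{k\le m}w_kQ_k$. Write $\mu^k$, $g^k$ and $\mathcal A_k$ for the objects above that belong to $Q_k$. Let $\ell$ and $\ell_k$ be the densities of $P$ and $Q_k$ with respect to $R$. Put
$$\Delta_k=\sum_{i\in U}\int_0^{2\eta}Y_i\Big(\sqrt{\lambda_i}-\sqrt{\mu^k_i}\Big)^2dt,\qquad \Delta=\frac{\delta N}{40d}.$$
By (4), $\sqrt{\ell\ell_k}\,e^{\Delta_k/2}$ is the density of the model with rates $(\lambda_i\mu_i^k)^{1/2}$. Consequently,
$$P(\Delta_k\ge\Delta,\ \ell\le\ell_k)\le e^{-\Delta/2},\qquad Q_k(\Delta_k\ge\Delta,\ \ell>\ell_k)\le e^{-\Delta/2}.\tag{19}$$

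The function $\rho$ is convex and satisfies $\rho(a+b)\le2\rho(a)+b^2$. For $0\le\lambda\le2$ and $\mu\ge0$, it also satisfies $\rho(\lambda-\mu)\le10(\sqrt\lambda-\sqrt\mu)^2$. Since $\eta\le1$ and $\rho(0)=0$, Jensen's inequality gives
$$\sum_{i\in I}\rho(g_i^k)\le20\Delta_k+\Gamma.\tag{20}$$

Let $\mathcal T$ be the event that the history is good and that all of the following hold:

1. $S\ge3\kappa N/(4d)$ and $\Gamma\le\delta N/(2d)$;
2. none of the events $\mathcal A_k$ occurs;
3. for every $k$, either $\Delta_k<\Delta$ or $\ell>\ell_k$.

*Under $P$.* Combine (10), (18), (19) and Chebyshev's inequality in (13), and average over histories. This gives
$$P(\mathcal T^c)\le\frac Cd+\frac{16d^2}{\kappa^2N}+2(m+1)e^{-2N/d}+me^{-\Delta/2}.$$

*Under $Q_k$.* Suppose $\mathcal T$ occurs. If $\Delta_k\ge\Delta$, then $\ell>\ell_k$, and (19) applies. If $\Delta_k<\Delta$, then (20) gives $\sum_i\rho(g_i^k)\le\delta N/d$. Since $\mathcal A_k$ does not occur, it follows that $\sum_ih_ig_i^k<\kappa N/(2d)$. The martingale increment in (13) must then exceed $\kappa N/(4d)$. Hence
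$$Q_k(\mathcal T)\le e^{-\Delta/2}+\frac{16d^2}{\kappa^2N}.$$
This holds for every good history and every $k$, so the same bound holds for $Q(\mathcal T)$.

Finally, let $m\le\exp(c_*N/d)$, where $c_*=\min(1,\delta/160)$. Every exponential term above is at most $Ce^{-c_*N/d}\le Cd^2/N$. Therefore
$$\mathrm{TV}(P,Q)\ge P(\mathcal T)-Q(\mathcal T)\ge1-C\Big(\frac1d+\frac{d^2}N\Big).\qquad∎$$

## Appendix E. Proofs of the corollaries

*Corollary 4.4.* Part 1 follows from Theorem 4.1 with the inequalities of Pinsker and Markov. Part 2 follows from Theorems 4.2 and 4.3. ∎

*Corollary 4.5.* On $[0,T]$, (9) gives $\mathrm{KL}(P_{\mathcal E^z}\|P_W)\le CTN/d$ for every $z$. The soft covering argument of Appendix C then gives the upper bound. For the lower bound, take $\alpha$ from Section D.1 and apply Appendix D with $\tau=0$ and $\eta\le T/2$. Every initial state is a good history, and the test uses only the interval $[0,2\eta]$. ∎
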